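\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hM}{\widehat M}

\title{Federated Learning on a Graph\\ with a Constant Fraction of False Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devices in a federated network can pool information along a given graph, but some edges are false: they join devices with different parameters. Known error bounds for fused Lasso and $\ell_0$ penalties pay for every such edge. We show that each device can instead be given an allowance of false edges. Consider strongly convex $M$-estimation with $N$ devices, $n$ samples per device and $p$ parameters. On every graph and for every $\tau>0$, a polynomial-time estimator has average squared error of order
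\[
\frac{\sigma^2}{nN}\Big\{pK_\tau+\frac{p+\log N}{\tau}\sum_{u}\big(d_S(u)-\lfloor c\tau\rfloor\big)_+\Big\},
\]
where $K_\tau$ counts the Laplacian eigenvalues below $\tau$ and $d_S(u)$ counts the false edges at device $u$. Setting $\tau$ equal to the spectral gap sharpens the main theorem of Wang, Zhao and Lin (2022) and removes its compatibility condition. Larger $\tau$ gives the oracle rate, with no minimum signal condition, on graphs where the fused Lasso and the $\ell_0$ estimator lose a factor of order $N$ under every tuning. We prove lower bounds and show that, computation aside, $k$ false edges per device can be absorbed at any cutoff $\tau>2k$, but not at $\tau=2k$. Finally, for mean estimation and smooth losses, a decentralized voting algorithm gives every device the pooled rate of its neighborhood, up to a logarithm, for any fixed fraction of false neighbors below one half. This fraction is optimal.
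\end{abstract}

\section{Introduction}
Phones, hospitals and sensors often hold too little data to fit a model on their own, and cannot share their records. They can exchange parameters along a network, and linked devices tend to be similar. This tendency is seldom exact. A person's contacts mostly belong to the same community, but nearly everyone also has contacts outside it. The misleading links are then a fixed fraction of all links, however large the network grows.

Wang, Zhao and Lin (2022), henceforth WZL, developed a statistical theory for federated learning on such a graph $G=(V,E)$. Each of the $N$ devices has at least $n$ samples and a $p$-dimensional parameter. Let $S$ be the set of false edges, $K(E)$ the number of components of $G$, and $\gamma_G^2$ the smallest nonzero Laplacian eigenvalue. Their main result (Theorems 3.1 and 3.2 there) bounds the average squared error of a fused Lasso $M$-estimator, at confidence level $1-\xi$, by a multiple of
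\begin{equation}\label{eq:wzl}
\frac{\sigma^2}{nN}\Big\{pK(E)\log(1/\xi)+\frac{p|S|\log(|E|/\xi)}{\kappa_0\gamma_G^2}\Big\}.
\end{equation}
Here $\kappa_0$ is a compatibility constant. If the maximum degree is $d$ and $|S|\asymp dN$, this is no better than the rate $\sigma^2p/n$ of a device working alone. WZL observed in simulations that the error stops decreasing with $N$ in this regime. They proposed to delete false edges by testing, which requires distinct parameters to be far enough apart for two devices to tell them apart.

In this article we obtain pooled rates without identifying the false edges. Our estimator uses the data only through the low frequencies of the graph, and recovers the rest by a trimmed averaging step. Its error (Theorem \ref{thm:prob}) is governed by the number of Laplacian eigenvalues below a cutoff $\tau$, and only the false edges beyond an allowance of order $\tau$ per device are charged. The bound \eqref{eq:wzl} is improved already at the smallest useful cutoff. At larger cutoffs the gain can be a factor of order $N$, and Proposition \ref{prop:fail} shows that no better analysis of the fused Lasso or of the $\ell_0$ estimator could achieve it. We also determine the exact limits of the phenomenon, both for the cutoff (Theorem \ref{thm:sharp}) and for the fraction of false neighbors (Theorem \ref{thm:vote}).

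\subsection{Related Work}
The analysis of WZL builds on H\"utter and Rigollet (2016). The strongest bounds we know on general graphs use $\ell_0$ penalties. For scalar Gaussian means, Fan and Guan (2018) removed the spectral gap and replaced $|S|$ by the total effective resistance of $S$. Their rate is minimax over the classes defined by that total. Xu, Fan and Negahban (2020) obtained the unweighted rate for general convex losses. Every edge has resistance at least $1/d$, so these bounds are also of local order when $|S|\asymp dN$. We escape their lower bounds by using how the false edges are spread over the devices. Analyses that proceed by recovering the clusters, such as Galante, Neglia and Leonardi (2024) and Chen and Mukherjee (2026), depend on the gaps between the parameters.

Several of our ingredients come from other areas. Discarding the largest differences between neighbors is a device from Byzantine-robust gossip. Gaucher, Dieuleveut and Hendrikx (2025) analyze it when the honest nodes form one well-connected graph and seek a common value. They obtain consensus up to a bias, and show that the spectral gap must exceed twice the number of bad neighbors. Our exchange argument is of the kind used there and in robust regression (Bhatia, Jain and Kar, 2015). When the spectral gaps of the clusters exceed a multiple of the number of outside neighbors, the graph alone determines the clusters (Ling and Strohmer, 2020; Boedihardjo, Deng and Strohmer, 2021), and the latter paper finds the sharp multiple $2$. Our results need neither an eigengap nor a graph that determines the clusters. The covering argument behind Theorem \ref{thm:sharp} adapts subspace enumeration (Arora, Barak and Steurer, 2015).

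\subsection{Organization of This Paper}
Section \ref{sec:pre} fixes the model. Section \ref{sec:method} presents the estimator, its guarantees, the choice of cutoff and the lower bounds. Section \ref{sec:vote} treats the voting algorithm, and Section \ref{sec:disc} lists what remains open. Proofs are collected in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $G=(V,E)$ be a simple graph with $N$ nodes and maximum degree $d\ge1$. Matrices in $\R^{N\times p}$ have one row per device. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|A\|_Q^2=\tr(A^TQA)$ for $Q\succeq0$. Let $D$ be the signed incidence matrix and $L=D^TD$ the Laplacian, with eigenvalues $\lambda_1\le\dots\le\lambda_N\le2d$. For $\tau>0$ put
\[
K_\tau=\#\{i:\lambda_i<\tau\},
\]
and let $\Pi_\tau$ project onto the corresponding eigenvectors. Thus $K_\tau=K(E)$ for $\tau\le\gamma_G^2$. For $T\subset E$, let $d_T(u)$ be the number of edges of $T$ at $u$. The \emph{degree} of $T$ is $\max_ud_T(u)$. The letters $C,c$ denote positive constants, universal unless stated otherwise.

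\subsection{Problem Setup and the Excess of False Edges}
Device $u$ has an empirical loss $\hM_u$ built from at least $n$ samples. Its target $\theta_u^*$ lies in a closed convex set $\Xi\subset\R^p$. Let $\Theta^*$ have rows $\theta_u^*$, and let $K_0$ be the number of distinct rows. The false edges form the set $S=\{(u,v)\in E:\theta_u^*\ne\theta_v^*\}$.

\begin{definition}[Excess]
For $T\subset E$ and an integer $k\ge0$, let $\ex_k(T)=\sum_{u\in V}(d_T(u)-k)_+$.
\end{definition}

Always $\ex_k(S)\le2|S|$, and $\ex_k(S)$ can vanish while $|S|=kN/2$. Let $\Psi$ be the matrix with rows $\psi_u=\nabla\hM_u(\theta_u^*)$.

\begin{condition}[Curvature]\label{con:curv}
Each $\hM_u$ is twice continuously differentiable, and $\kappa^{-1}I\preceq\nabla^2\hM_u\preceq\kappa I$ on $\Xi$ for some $\kappa\ge1$.
\end{condition}

\begin{condition}[Noise]\label{con:noise}
The $\psi_u$ are independent, and $\mathbb E\exp(a^T\psi_u)\le\exp\{\sigma^2\|a\|^2/(2n)\}$ for all $a\in\R^p$.
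\end{condition}

These conditions cover the setting of WZL, including mean estimation and linear and logistic regression. Condition \ref{con:noise} follows from their Condition 2(i), with $\sigma$ changed by a universal factor. Condition \ref{con:curv} corresponds to their Condition 2(ii); for convex losses, Theorems \ref{thm:det} and \ref{thm:prob} use it only within distance $2r$ of $\theta_u^*$, with $r$ as in those theorems. Under their random design assumptions, each sample Hessian is $hff^T$, with $h$ and $\mathbb Eff^T$ bounded above and below. Matrix Bernstein for $ff^T$ then gives Condition \ref{con:curv} outside an event of probability $2pNe^{-cn}$, with $\kappa$ and $c$ depending on their constants. This probability is simply added to $\xi$ below.

We make no compatibility assumption and no assumption on the distances between distinct parameters. The local estimator is $\widehat\theta_u^{\loc}=\arg\min_\Xi\hM_u$.

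\section{Methodology}\label{sec:method}
If $T\subset E$ has degree at most $k$, then every $H\in\R^{N\times p}$ satisfies
\begin{equation}\label{eq:deg}
\sum_{e\in T}\|(DH)_e\|^2\le2\sum_ud_T(u)\|h_u\|^2\le2k\|H\|^2 .
\end{equation}
So false edges of degree $k$ affect mainly the frequencies up to order $k$, however many of them there are. Projecting the local estimators onto low frequencies is not enough, since it can leave a bias proportional to the jumps of $\Theta^*$. We filter the \emph{gradients} instead, and let a trimmed averaging step determine the high frequencies.

\begin{definition}[Filter]
A symmetric matrix $Q$ is a $\tau$-filter if $0\preceq Q\preceq I$ and $\tau Q+L\succeq\tau I$.
\end{definition}

The projection $\Pi_\tau$ is a $\tau$-filter. Lemma \ref{lem:filter} gives another one, $Q_\tau$, that can be applied with $\lceil8(d/\tau)\log N\rceil$ rounds of communication between neighbors.

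\begin{algo}[Fed-Trim]\label{alg:trim}
The inputs are $\tau>0$, a $\tau$-filter $Q$ and a radius $r>0$. Put
\[
k=\Big\lfloor\frac{\tau}{28\kappa^2}\Big\rfloor,\qquad \eta=\frac1{2\tau+48d},\qquad B_u=\{\theta\in\Xi:\|\theta-\widehat\theta_u^{\loc}\|\le r\}.
\]
Start from $\theta_u(0)=\widehat\theta_u^{\loc}$ and repeat for $t=0,1,\dots$:
\begin{enumerate}
\item Call $\|\theta_u(t)-\theta_v(t)\|$ the length of the edge $(u,v)$. Each device marks its $k$ longest edges, or all of them if it has fewer. Ties are broken arbitrarily.
\item An edge is \emph{active} unless both endpoints mark it or its length exceeds $8r$. Let $L(t)$ be the Laplacian of the active edges.
\item Let $Y(t)$ have rows $\theta_u(t)-\kappa^{-1}\nabla\hM_u(\theta_u(t))$, and set
\begin{equation}\label{eq:update}
\Theta(t+1)=\mathcal P\Big[\Theta(t)-\eta\big\{\tau Q(\Theta(t)-Y(t))+L(t)\Theta(t)\big\}\Big],
\end{equation}
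where $\mathcal P$ projects row $u$ onto $B_u$.
\end{enumerate}
\end{algo}

No samples leave a device. With $Q=Q_\tau$, all messages travel along edges of $G$.

\subsection{Statistical Guarantees}
We measure the misfit of the graph by
\[
J_k=\min_{T\subset E\text{ of degree}\le k}\ \sum_{e\in E\setminus T}\min\{\|(D\Theta^*)_e\|,12r\}^2 .
\]
This also allows parameters that are only approximately equal along edges. Removing $(d_S(u)-k)_+$ edges of $S$ at each $u$ leaves a set of degree at most $k$, so
\begin{equation}\label{eq:J}
J_k\le144\,r^2\,\ex_k(S).
\end{equation}

\subsubsection{Deterministic Results}
\begin{theorem}\label{thm:det}
Suppose that Condition \ref{con:curv} holds and $r\ge\kappa\max_u\|\psi_u\|$. For every graph, every $\tau$-filter $Q$ and every $t\ge0$,
\[
\|\Theta(t)-\Theta^*\|^2\le2\kappa^2\Big(\|\Psi\|_Q^2+\frac{15J_k}{\tau}\Big)+Nr^2\exp\Big(-\frac{\eta\tau t}{2\kappa^2}\Big).
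\]
\end{theorem}

For $\tau=\gamma_G^2$ and $Q=\Pi_\tau$, the quantity $2\kappa^2\|\Psi\|_Q^2/N$ is exactly the variance term in Theorem 3.1 of WZL. Raising $\tau$ admits more noise, but it also enlarges the allowance $k$ and reduces the charge for the remaining edges.

\subsubsection{Probabilistic Results}
\begin{theorem}\label{thm:prob}
Suppose that Conditions \ref{con:curv} and \ref{con:noise} hold. Let $\xi\in(0,1)$ and $\tau>0$. Run Fed-Trim with $Q=\Pi_\tau$ and $r^2=\kappa^2\sigma^2\{2p+3\log(2N/\xi)\}/n$. Let $\widehat\Theta=\Theta(t)$, where $t\ge4\kappa^2(2+48d/\tau)\log N$. With probability at least $1-\xi$,
\begin{equation}\label{eq:mainJ}
\|\widehat\Theta-\Theta^*\|^2\le C\kappa^2\Big[\frac{\sigma^2}{n}\{pK_\tau+\log(1/\xi)\}+\frac{J_k}\tau\Big].
\end{equation}
In particular, with $k=\lfloor\tau/(28\kappa^2)\rfloor$,
\begin{equation}\label{eq:main}
\frac1N\|\widehat\Theta-\Theta^*\|^2\le\frac{C\kappa^2\sigma^2}{nN}\Big[pK_\tau+\log(1/\xi)+\kappa^2\{p+\log(N/\xi)\}\frac{\ex_k(S)}{\tau}\Big].
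\end{equation}
Both bounds also hold in the following two variants.
\begin{itemize}
\item[(a)] Use $Q=Q_\tau$. Then $K_\tau$ is replaced by $K_{2\tau}$.
\item[(b)] In \eqref{eq:update}, replace $Y(t)$ by $\Pi_\tau Y(t)$ with its singular values soft-thresholded at $\nu=5\kappa^{-1}\sigma[\{p+K_\tau+\log(2/\xi)\}/n]^{1/2}$. Then $pK_\tau+\log(1/\xi)$ is replaced by $K_0\{p+K_\tau+\log(1/\xi)\}$.
\end{itemize}
\end{theorem}

To compare with \eqref{eq:wzl}, treat $\kappa$ as a constant, as WZL do, and take $\tau=\gamma_G^2$. The bracket in \eqref{eq:main} is then at most a multiple of
\[
pK(E)+\log(1/\xi)+\{p+\log(N/\xi)\}\,|S|/\gamma_G^2 .
\]
On a graph without isolated nodes $N\le2|E|$, so this implies \eqref{eq:wzl}. The compatibility constant is gone, and the logarithms are added to the dimension rather than multiplied by it. Smaller cutoffs are never useful and $\gamma_G^2\ge N^{-2}$, so the number of iterations is polynomial.

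The main gain comes from larger cutoffs. If $S$ has degree at most $k$, the last term of \eqref{eq:main} vanishes. Theorem \ref{thm:prob} then gives the rate $\sigma^2pK_0/(nN)$ of an oracle that knows the clusters whenever $K_\tau\lesssim K_0$. Variant (b), which uses standard singular value thresholding, gives it whenever $K_\tau\lesssim p$.

\begin{example}[Well-connected clusters]\label{ex:clusters}
Let $\gamma_0^2$ be the smallest nonzero Laplacian eigenvalue of $(V,E\setminus S)$, and let $S$ have degree at most $\gamma_0^2/(28\kappa^2)$. Adding edges raises eigenvalues, so $\tau=\gamma_0^2$ gives $K_\tau\le K(E\setminus S)$. The rate is $\sigma^2pK(E\setminus S)/(nN)$, which WZL reach through edge selection under a minimum signal condition. For instance, take $\kappa=1$ and join two cliques of size $N/2$ by an $\lfloor N/56\rfloor$-regular bipartite graph of false edges. Our rate is $\sigma^2p/(nN)$, while \eqref{eq:wzl} is at least of order $\sigma^2p/n$.
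\end{example}

In Example \ref{ex:clusters} one could also partition the graph first, as in Ling and Strohmer (2020). In the next example the graph does not reveal the clusters.

\begin{example}[Devices indexed by attributes]\label{ex:hamming}
Let $V=\{1,\dots,M\}^m$, and link two devices if they differ in exactly one attribute. The Laplacian has eigenvalues $iM$ with multiplicities $\binom mi(M-1)^i$. Suppose that $\theta_u^*$ is given by an unknown decision tree of depth $j$ in the attributes. Then $S$ has degree at most $jM$, and $\tau=28\kappa^2jM$ gives
\[
\ex_k(S)=0,\qquad K_\tau\le(mM)^{28\kappa^2j}.
\]
For $M=2$ and fixed $j$, the rate is $\sigma^2p/(nN)$ times a power of $\log N$. Yet dependence on a single attribute already gives $|S|=N/2$, so the bounds of WZL and of Fan and Guan improve on local estimation by at most a factor of order $\log N$.
\end{example}

\subsection{Cutoff Selection by Validation}
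The cutoff can be chosen by a standard hold-out argument.

\begin{proposition}\label{prop:val}
Let $\widehat\Theta_1,\widehat\Theta_2,\dots$ be a finite list of estimators with rows in $\Xi$. Let $\hM_u'$ be losses from an independent sample that satisfy Conditions \ref{con:curv} and \ref{con:noise}. Let $\hat\jmath$ minimize $\sum_u\hM_u'(\widehat\theta_{j,u})+2\kappa\sigma^2j/n$. With probability at least $1-\xi$,
\[
\|\widehat\Theta_{\hat\jmath}-\Theta^*\|^2\le4\kappa^2\min_j\Big[\|\widehat\Theta_j-\Theta^*\|^2+\frac{4\sigma^2}n\{j+\log(2/\xi)\}\Big].
\]
Suppose that the list consists of the estimators of Theorem \ref{thm:prob} with $\tau_j=\lambda_{2^jK(E)}$, for $j\ge1$ with $2^jK(E)\le N$, followed by the local estimator. Then, with probability at least $1-2\xi$, $\widehat\Theta_{\hat\jmath}$ satisfies \eqref{eq:mainJ} and \eqref{eq:main} for all $\tau>0$ at once, with $C$ replaced by $C\kappa^2$.
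\end{proposition}

On poorly connected graphs such as paths, the bound of Fan and Guan is smaller than \eqref{eq:main}. In their model, putting their estimator at the head of the list gives the better of the two bounds on every graph.

\subsection{Optimality}
The negative results of this subsection concern Gaussian means. That is, $\Xi=\R^p$ and $\hM_u(\theta)=\|\bar z_u-\theta\|^2/2$, with independent $\bar z_u\sim N(\theta_u^*,\sigma^2I/n)$, so $\kappa=1$. We first show that the earlier estimators themselves fail when $|S|\asymp dN$.

\begin{proposition}\label{prop:fail}
Let $p=1$, $\varrho\in(0,1)$ and $\theta_u^*\in\{\pm2\sigma/\sqrt n\}$. Let $\phi(x)=|x|$ or $\phi(x)=\mathbf 1\{x\ne0\}$. There are $c_\varrho,C_\varrho>0$, depending only on $\varrho$, such that the following holds with probability at least $1-C_\varrho/N$. For all $\lambda\ge0$ and all weights $a_e\in[0,1]$ with $\sum_{e\in S}a_e\ge\varrho dN$, every minimizer $\widehat\theta$ of
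\[
\tfrac12\|\bar z-\theta\|^2+\lambda\sum_{e\in E}a_e\phi((D\theta)_e)
\]
satisfies $N^{-1}\|\widehat\theta-\theta^*\|^2\ge c_\varrho\sigma^2/n$.
\end{proposition}

The tuning and the weights may depend on the data. For the two cliques of Example \ref{ex:clusters}, the proposition covers unit weights. It also covers effective resistance weights, which there are all of order $1/N$. And it covers the edge selection of WZL, whose diverging Bonferroni threshold removes a vanishing fraction of these false edges. All these estimators lose a factor of order $N$ to Fed-Trim. In Example \ref{ex:hamming}, fix $m>28$, let $M\to\infty$, and split the levels of one attribute in half. The loss is then at least of order $N^{1-28/m}$.

Call $\Delta$ a \emph{lower bound} for a class if, for every estimator, some member $\Theta^*$ of the class has $\|\widehat\Theta-\Theta^*\|^2\ge c\Delta$ with probability at least $1/7$. For $R>0$, let $\mathcal F(k,R)$ consist of the $\Theta$ with $\sum_{e\notin T}\|(D\Theta)_e\|^2\le R^2$ for some $T$ of degree at most $k$. Let $\tau_R=\max\{\tau:\sigma^2pK_\tau\tau/n\le R^2\}$, which exists because $K_\tau$ is left-continuous.

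\begin{theorem}\label{thm:lower}
The following hold for Gaussian means.
\begin{itemize}
\item[(i)] On every graph, $R^2/\tau_R$ is a lower bound for $\mathcal F(0,R)$.
\item[(ii)] On every graph, if $2d\le s\le d\sqrt N$, then $\sigma^2(p+\log N)s/(nd)$ is a lower bound for the class $\{2|S|\le s\}$.
\item[(iii)] On the complete graph with $N$ even, $\sigma^2N/n$ is a lower bound for the class with $K_0=2$ and $S$ of degree $N/2$.
\end{itemize}
\end{theorem}

Part (i) is the usual bound for a Laplacian ellipsoid; compare Kirichenko and van Zanten (2018). Its role here is that \eqref{eq:mainJ}, with $\tau=\tau_R$, matches it on the much larger class $\mathcal F(k,R)$ for every $k\le\tau_R/28$. Thus, \emph{on every graph, allowing $\lfloor\tau_R/28\rfloor$ arbitrary jumps at each device does not change the minimax rate}. Part (ii) shows that the last term of \eqref{eq:main} has the right order when $\tau\asymp d$, as on expanders. Part (iii) is the converse to the next theorem, which is again for general losses.

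\begin{theorem}\label{thm:sharp}
Suppose that Conditions \ref{con:curv} and \ref{con:noise} hold. Let $k\ge0$ be any integer, and let $\tau>2k$. Let $\mathcal C$ consist of the matrices with at most $K$ distinct rows, all in $\Xi$, whose set $T$ of edges joining unequal rows has $\ex_k(T)\le s$. Suppose that $\Theta^*\in\mathcal C$, and let $\widetilde\Theta$ minimize $\sum_u\hM_u(\theta_u)$ over $\mathcal C$. With probability at least $1-\xi$,
\[
\|\widetilde\Theta-\Theta^*\|^2\le\frac{C\kappa^2\sigma^2}n\Big[pK+\Big(K_\tau+\frac s{\tau-2k}\Big)\log K\,\log\frac{N\tau}{\tau-2k}+\log(1/\xi)\Big].
\]
\end{theorem}

We do not claim that $\widetilde\Theta$ can be computed efficiently. The constant $2$ is exact. In Theorem \ref{thm:lower}(iii) we have $k=N/2$, $K=2$, $s=0$ and $K_{2k}=1$, yet the error is of order at least $\sigma^2N/n$. So no bound of this type, with any power of $\log N$, holds at $\tau=2k$.

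\section{Decentralized Voting up to One Half}\label{sec:vote}
Fed-Trim tolerates a small constant fraction of false edges. We now reach the largest possible fraction with an efficient algorithm, and with a guarantee for each device. Let $\mathcal N_u$ consist of $u$ and its neighbors. Suppose that for every $u$
\begin{equation}\label{eq:major}
|\mathcal N_u|\ge m,\qquad \#\{v\in\mathcal N_u:\theta_v^*\ne\theta_u^*\}\le\varrho|\mathcal N_u|,
\end{equation}
where $\epsilon=1-2\varrho>0$.

\begin{condition}[Nearly unbiased updates]\label{con:update}
There is $\delta_0>0$ with the following property. Given a point $x$ with $\|x-\theta_v^*\|_\infty\le\delta_0$ and $b$ fresh samples, device $v$ can compute a vector $y_v$ with
\[
\|\mathbb Ey_v-\theta_v^*\|_\infty\le(\epsilon/4)\|x-\theta_v^*\|_\infty ,
\]
such that each coordinate of $y_v-\mathbb Ey_v$ is sub-Gaussian with variance proxy $\sigma^2/b$. Samples on different devices are independent.
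\end{condition}

For sub-Gaussian mean estimation, take $y_v$ to be the batch mean. For a smooth loss with population Hessian $H_v$, take the Newton step $y_v=x-A_v\bar g$, where $\bar g$ is the batch gradient at $x$ and $A_v$ is a pilot estimate of $H_v(\theta_v^*)^{-1}$. Its bias is $(I-A_v\bar H_v)(x-\theta_v^*)$, where $\bar H_v$ averages $H_v$ between $\theta_v^*$ and $x$. So the condition holds if, on the cube of radius $\delta_0$, the scores are uniformly sub-Gaussian and $\|I-A_vH_v\|_{\infty\to\infty}\le\epsilon/4$.

\begin{algo}[Fed-Vote]
Start from pilot estimates $x_v$. Fix $\xi\in(0,1)$ and an integer $1\le t_0\le n/2$, and put
\[
\ell=\log\frac{2t_0pN}{\xi},\qquad \delta_t=(1-\epsilon/2)^t\delta_0,\qquad \delta_*^2=\frac{342\,\sigma^2\ell}{\epsilon^3mn}.
\]
For $t=0,1,\dots$, as long as $t<t_0$ and $\delta_t>\delta_*$:
\begin{enumerate}
\item Each device $v$ computes $y_v$ at $x_v$ from $b_t=\lceil128\sigma^2\ell/(m\epsilon^2\delta_t^2)\rceil$ fresh samples, and sends $(x_v,y_v)$ to its neighbors.
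\item Separately in each coordinate, the vote of $v$ at $z\in\R$ is
\[
g_v(z)=\begin{cases}y_v-z,&|x_v-z|\le\epsilon\delta_t/2,\\ \delta_t\,\mathrm{sign}(x_v-z),&\text{otherwise.}\end{cases}
\]
Each device $u$ replaces $x_u$ by $\sup\{z:\sum_{v\in\mathcal N_u}g_v(z)>0\}$.
\end{enumerate}
The output $\widehat\theta_u$ is the final $x_u$.
\end{algo}

The sum of votes is piecewise linear in $z$, so the update requires only sorting. A vote resembles a Huber score, except that the previous estimate decides whether to clip, not the new observation. This limits the influence of false neighbors and keeps the noise centered.

\begin{theorem}\label{thm:vote}
Suppose that \eqref{eq:major} and Condition \ref{con:update} hold. Suppose that the pilot estimates are independent of the fresh samples and satisfy $\max_v\|x_v-\theta_v^*\|_\infty\le\delta_0$. Then Fed-Vote uses at most $n$ samples per device, and with probability at least $1-\xi$,
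\[
\max_{u\in V}\|\widehat\theta_u-\theta_u^*\|^2\le p\max\Big\{\frac{342\,\sigma^2\log(2t_0pN/\xi)}{(1-2\varrho)^3\,nm},\ e^{-\epsilon t_0}\delta_0^2\Big\}.
\]
\end{theorem}

For fixed $\varrho<1/2$ and $\delta_0^2\lesssim\sigma^2\ell/n$, the second term is negligible after $O(\log m)$ rounds, which requires only $n\gtrsim\log m$. The rate $\sigma^2p/(nm)$ cannot be improved on disjoint cliques of size $m$, so the bound is optimal up to the logarithm. At $\varrho=1/2$, Theorem \ref{thm:lower}(iii) shows that the average error can stay of order $\sigma^2/n$ however large $m$ is.

The exchange of updated estimates is essential. From a single neighborhood with a fixed fraction of shifted Gaussian means, the best possible squared error for $p=1$ is of order $\sigma^2/(n\log m)$ (Kotekal and Gao, 2024). As an illustration, take the graph model simulated by WZL, with five equal clusters and each pair flipped with probability $0.1$. As $N$ grows, $m/N\to0.26$ and the false fraction at every device tends to $4/13$. Under Condition \ref{con:update}, each device therefore attains the oracle rate up to a logarithm, whatever the gaps between the clusters.

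\section{Discussion}\label{sec:disc}
The value of a graph for federated learning depends on how many false edges each device has, relative to the spectrum of the graph. It can remain high when their total number is very large.

Some gaps remain. The spectral bound is attained efficiently for $\tau\ge28\kappa^2k$, while the statistical threshold is $2k$. We do not know whether this gap is computationally necessary. Fed-Vote reaches the optimal fraction, but it pools over neighborhoods only and needs \eqref{eq:major} at every device. Finally, the last term of \eqref{eq:main} carries $\kappa^4$ where WZL have $\kappa^2$, and we have not tried to optimize this power or that of $1-2\varrho$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62.

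Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. \emph{NeurIPS}.

Boedihardjo, M., Deng, S. and Strohmer, T. (2021). A performance guarantee for spectral clustering. \emph{SIAM J. Math. Data Sci.} 3. arXiv:2007.05627.

Chen, H. and Mukherjee, D. (2026). Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality. arXiv:2605.01907.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.} 46. arXiv:1703.01421.

Galante, F., Neglia, G. and Leonardi, E. (2024). Scalable decentralized algorithms for online personalized mean estimation. arXiv:2402.12812.

Gaucher, R., Dieuleveut, A. and Hendrikx, H. (2025). Unified breakdown analysis for Byzantine robust gossip. \emph{ICML}. arXiv:2410.10418.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17.

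H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. \emph{COLT}.

Kirichenko, A. and van Zanten, H. (2018). Minimax lower bounds for function estimation on graphs. \emph{Electron. J. Stat.} 12. arXiv:1709.06360.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Ling, S. and Strohmer, T. (2020). Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. \emph{Found. Comput. Math.} 20.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

Wang, H., Zhao, X. and Lin, W. (2022). Heterogeneous federated learning on a graph. arXiv:2209.08737.

Xu, S., Fan, Z. and Negahban, S. (2020). Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. \emph{COLT}. arXiv:2006.01662.
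\par}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}

\section{Proofs for Section \ref{sec:method}}
\subsection{Technical Lemmas}
We use two published inequalities. The first is Theorem 2.1 of Hsu, Kakade and Zhang (2012). It implies that if $\mathbb Ee^{a^TX}\le e^{v\|a\|^2/2}$ for all $a$, and $0\preceq\Sigma\preceq I$, then
\begin{equation}\label{eq:hkz}
P\{X^T\Sigma X>v(2\,\tr\Sigma+3x)\}\le e^{-x},\qquad x>0.
\end{equation}
Under Condition \ref{con:noise} this applies, with $v=\sigma^2/n$, to each $\psi_u$ and to $\Psi$ viewed as a vector.

The second is Birg\'e's form of Fano's inequality (Massart, 2007, Corollary 2.18). If $M\ge2$ laws $P_i$ have pairwise Kullback--Leibler divergences at most $\frac12\log M$, then any disjoint events $A_i$ satisfy
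\begin{equation}\label{eq:fano}
\min_iP_i(A_i)\le 2e/(2e+1)<6/7 .
\end{equation}

\begin{lemma}[A local filter]\label{lem:filter}
Let $m=\lceil8(d/\tau)\log N\rceil$, and define a polynomial of degree at most $m$ by
\[
f(\lambda)=P\{\mathrm{Bin}(m,\lambda/(2d))<m\tau/(2d)\},\qquad 0\le\lambda\le 2d.
\]
Then $Q_\tau=f(L)$ is a $\tau$-filter and $\tr\,Q_\tau\le K_{2\tau}+1$.
\end{lemma}
\begin{proof}
Clearly $0\le f\le1$. Markov's inequality gives $1-f(\lambda)\le\lambda/\tau$, so $Q_\tau$ is a $\tau$-filter. For $\lambda\ge2\tau$, the threshold is at most half the binomial mean, and the mean is at least $m\tau/d$. Chernoff's bound gives $f(\lambda)\le e^{-m\tau/(8d)}\le1/N$.
\end{proof}

In the next two lemmas, $\theta_u$ and $\theta_u^*$ both lie in $B_u$ for every $u$. We write
\[
H=\Theta-\Theta^*,\qquad X=D\Theta,\qquad Z=D\Theta^*,\qquad W=DH=X-Z,
\]
and let $A$ be the set of edges that are active at $\Theta$. Since $\|h_u\|\le2r$, every edge has $\|W_e\|\le4r$.

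\begin{lemma}[Trimming]\label{lem:trim}
We have
\[
\sum_{e\in A}\Big\{2\langle W_e,X_e\rangle-\frac1{12}\|X_e\|^2\Big\}\ge\|H\|_L^2-14k\|H\|^2-15J_k .
\]
\end{lemma}
\begin{proof}
Let $T$ attain the minimum in $J_k$. Put $x_e=\min\{\|X_e\|,8r\}$ and $z_e=\min\{\|Z_e\|,12r\}$. Then $x_e\le\|W_e\|+z_e$ for every edge. On $A$ we have $x_e=\|X_e\|$ and $z_e=\|Z_e\|$. Define $w,x,z\ge0$ by
\[
w^2=\sum_{e\notin T}\|W_e\|^2,\qquad x^2=\sum_{e\notin T}x_e^2,\qquad z^2=\sum_{e\notin T}z_e^2=J_k ,
\]
so that $x\le w+z$.

\emph{Active edges in $T$.} Assign each $e\in A\cap T$ to an endpoint that did not mark it. Suppose that $j\ge1$ edges are assigned to $u$. Then $u$ marked exactly $k$ edges, and at most $k-j$ of them lie in $T$, because $d_T(u)\le k$. So the $j$ assigned edges $e$ can be matched to distinct edges $e'\notin T$ marked by $u$. Since $\|X_e\|\le\|X_{e'}\|$ and $\|X_e\|\le8r$, we have $\|X_e\|\le x_{e'}$. Each $e'$ is used at most once per endpoint. Hence
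\begin{equation}\label{eq:exchange}
\sum_{e\in A\cap T}\|X_e\|^2\le2x^2,\qquad\sum_{e\in A}\|X_e\|^2\le3x^2 .
\end{equation}

\emph{Inactive edges outside $T$.} The edges marked by both endpoints form a set of degree at most $k$, to which \eqref{eq:deg} applies. An edge with $\|X_e\|>8r$ has $z_e\ge4r\ge\|W_e\|$. Hence
\begin{equation}\label{eq:kept}
\sum_{e\in A\setminus T}\|W_e\|^2\ge w^2-2k\|H\|^2-z^2 .
\end{equation}

\emph{Conclusion.} On $A\setminus T$ use $2\langle W_e,X_e\rangle\ge2\|W_e\|^2-2\|W_e\|z_e$. On $A\cap T$ use $2\langle W_e,X_e\rangle\ge-4\|W_e\|^2-\|X_e\|^2/4$. By \eqref{eq:deg}, \eqref{eq:exchange}, \eqref{eq:kept} and Cauchy--Schwarz, the sum in the lemma is at least
\begin{align*}
&2(w^2-2k\|H\|^2-z^2)-2wz-8k\|H\|^2-\tfrac12x^2-\tfrac14x^2\\
&\qquad\ge\tfrac54w^2-\tfrac72wz-\tfrac{11}4z^2-12k\|H\|^2\ \ge\ w^2-15z^2-12k\|H\|^2 .
\end{align*}
Here we used $x\le w+z$ and then $\frac72wz\le\frac14w^2+\frac{49}4z^2$. Finally, $w^2\ge\|H\|_L^2-2k\|H\|^2$ by \eqref{eq:deg}.
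\end{proof}

\begin{lemma}[One step]\label{lem:step}
For any $Y\in\R^{N\times p}$, the matrix $\Theta^+$ obtained from $\Theta$ and $Y$ by \eqref{eq:update} satisfies
\[
\|\Theta^+-\Theta^*\|^2\le\{1-\eta(\tau-14k)\}\|H\|^2+\eta\tau\|Y-\Theta^*\|_Q^2+15\eta J_k .
\]
\end{lemma}
\begin{proof}
Put $U=\Theta-Y$ and $\Gamma=\tau QU+D_A^TX_A$, where the subscript selects the rows in $A$. The projection $\mathcal P$ is nonexpansive and fixes $\Theta^*$, so
\[
\|\Theta^+-\Theta^*\|^2\le\|H\|^2-\eta\{2\langle H,\Gamma\rangle-\eta\|\Gamma\|^2\}.
\]
Since $Q^2\preceq Q$ and $\|D_A\|_{\op}^2\le2d$, the choice of $\eta$ gives
\[
\eta\|\Gamma\|^2\le2\eta\tau^2\|U\|_Q^2+4\eta d\|X_A\|^2\le\tau\|U\|_Q^2+\tfrac1{12}\|X_A\|^2 .
\]
Also $H-U=Y-\Theta^*$, so $2\langle H,QU\rangle=\|H\|_Q^2+\|U\|_Q^2-\|Y-\Theta^*\|_Q^2$. With Lemma \ref{lem:trim}, these give
\[
2\langle H,\Gamma\rangle-\eta\|\Gamma\|^2\ge\tau\|H\|_Q^2+\|H\|_L^2-14k\|H\|^2-\tau\|Y-\Theta^*\|_Q^2-15J_k .
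\]
The filter property $\tau\|H\|_Q^2+\|H\|_L^2\ge\tau\|H\|^2$ completes the proof.
\end{proof}

\begin{lemma}[Counting cuts]\label{lem:count}
Let $\tau>2k$ and $\epsilon=1-2k/\tau$. Let $\mathcal X$ be the set of $x\in\{0,1\}^V$ whose cut $T_x$ has $\ex_k(T_x)\le s$. Then
\[
\log|\mathcal X|\le K_\tau\log\big(1+8\sqrt{N/\epsilon}\big)+\frac{3s}{\tau-2k}\log(N+1).
\]
\end{lemma}
\begin{proof}
Every $x\in\{0,1\}^V$ has $(Lx)_u=(2x_u-1)d_{T_x}(u)$. For $x,x'\in\mathcal X$ and $h=x-x'$, this gives
\[
h^TLh=\sum_{u:h_u\ne0}\{d_{T_x}(u)+d_{T_{x'}}(u)\}\le2k\|h\|^2+2s .
\]
Since $\tau\Pi_\tau+L\succeq\tau I$, we get $\epsilon\|h\|^2\le\|\Pi_\tau h\|^2+2s/\tau$.

The vectors $\Pi_\tau x$ lie in a $K_\tau$-dimensional ball of radius $\sqrt N$. Cover it by at most $(1+8\sqrt{N/\epsilon})^{K_\tau}$ balls of radius $\sqrt\epsilon/4$. If $\Pi_\tau x$ and $\Pi_\tau x'$ lie in the same small ball, then $\|h\|^2\le\frac14+2s/(\tau-2k)$. As $\|h\|^2$ is an integer, it follows that $\|h\|^2\le3s/(\tau-2k)$. A Hamming ball of radius $j$ has at most $(N+1)^j$ points, which gives the claim.
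\end{proof}

\subsection{Proof of Main Theorems}
\begin{proof}[Proof of Theorem \ref{thm:det}]
Along a unit-speed ray from $\theta_u^*$ inside $\Xi$, the derivative of $\hM_u$ at distance $s$ is at least $s/\kappa-\|\psi_u\|$. This is positive for $s>r$. Hence $\|\widehat\theta_u^{\loc}-\theta_u^*\|\le r$, that is, $\theta_u^*\in B_u$.

Put $q=\kappa^{-2}$ and $H(t)=\Theta(t)-\Theta^*$. Row $u$ of $Y(t)-\Theta^*+\kappa^{-1}\Psi$ equals $(I-\kappa^{-1}\bar H_u)h_u(t)$, where $\bar H_u$ averages $\nabla^2\hM_u$ over the segment from $\theta_u^*$ to $\theta_u(t)$. By Condition \ref{con:curv},
\begin{equation}\label{eq:grad}
\|Y(t)-\Theta^*+\kappa^{-1}\Psi\|\le(1-q)\|H(t)\| .
\end{equation}
With $\rho=\|\Psi\|_Q$, it follows that
\begin{equation}\label{eq:target}
\|Y(t)-\Theta^*\|_Q\le(1-q)\|H(t)\|+q\kappa\rho .
\end{equation}
By convexity, the square of the right side is at most $(1-q)\|H(t)\|^2+\rho^2$. Since $14k\le q\tau/2$, Lemma \ref{lem:step} gives
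\[
\|H(t+1)\|^2\le(1-\eta q\tau/2)\|H(t)\|^2+\eta(\tau\rho^2+15J_k).
\]
Iterating from $\|H(0)\|^2\le Nr^2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
By \eqref{eq:hkz} and a union bound, $\kappa\max_u\|\psi_u\|\le r$ with probability at least $1-\xi/2$. Again by \eqref{eq:hkz}, with probability at least $1-\xi/2$,
\[
\|\Psi\|_Q^2\le\frac{\sigma^2}{n}\{2p\,\tr\,Q+3\log(2/\xi)\}.
\]
For the stated $t$, the last term in Theorem \ref{thm:det} is at most $r^2/N\le C\kappa^2\sigma^2\{p+\log(1/\xi)\}/n$. Since $\tr\,\Pi_\tau=K_\tau\ge1$, this proves \eqref{eq:mainJ}. Then \eqref{eq:main} follows from \eqref{eq:J}, and variant (a) follows from Lemma \ref{lem:filter}.

For (b), take $1/4$-nets of the unit spheres of $\R^p$ and of the range of $\Pi_\tau$, of sizes at most $9^p$ and $9^{K_\tau}$. A union bound shows that, with probability at least $1-\xi/2$,
\[
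\|\Pi_\tau\Psi\|_{\op}\le2\sigma\big[2\{(p+K_\tau)\log9+\log(2/\xi)\}/n\big]^{1/2}\le\kappa\nu .
\]
Let $\mathcal S$ denote soft-thresholding of singular values at $\nu$, and put $Y^\circ=\mathcal S(\Pi_\tau\Theta^*-\kappa^{-1}\Pi_\tau\Psi)$. The matrix $\Pi_\tau\Theta^*$ has rank at most $K_0$, and by Weyl's inequality so does $Y^\circ$. Moreover $\|Y^\circ-\Pi_\tau\Theta^*\|_{\op}\le2\nu$. Hence $\|Y^\circ-\Pi_\tau\Theta^*\|^2\le8K_0\nu^2$. The map $\mathcal S$ is the proximal map of a multiple of the nuclear norm, so it is nonexpansive. By \eqref{eq:grad},
\[
\|\mathcal S(\Pi_\tau Y(t))-\Theta^*\|_{\Pi_\tau}\le(1-q)\|H(t)\|+\sqrt{8K_0}\,\nu .
\]
This is \eqref{eq:target} with $\rho^2=8K_0\kappa^2\nu^2$, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:val}]
Condition on the list. Put $H_j=\widehat\Theta_j-\Theta^*$ and $\ell=\log(2/\xi)$, and let $\Psi'$ be the score matrix of the second sample. With probability at least $1-\sum_j2e^{-j-\ell}\ge1-\xi$, all $j$ satisfy
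\[
|\langle\Psi',H_j\rangle|\le\|H_j\|\sqrt{2\sigma^2(j+\ell)/n}\le\frac{\|H_j\|^2}{4\kappa}+\frac{2\kappa\sigma^2(j+\ell)}n .
\]
By Condition \ref{con:curv}, the criterion at $j$ minus $\sum_u\hM_u'(\theta_u^*)$ then lies between
\[
\frac{\|H_j\|^2}{4\kappa}-\frac{2\kappa\sigma^2\ell}n\qquad\text{and}\qquad\kappa\|H_j\|^2+\frac{2\kappa\sigma^2(2j+\ell)}n .
\]
Comparing $\hat\jmath$ with $j$ gives the first claim.

For the second, fix a deterministic $\tau$ that minimizes the right side of \eqref{eq:mainJ} up to a factor $2$. Choose $j\ge1$ with $2^{j-1}K(E)\le K_\tau<2^jK(E)$, so that $j\le K_\tau$. If $2^jK(E)\le N$, then $\tau_j\ge\tau$ and $K_{\tau_j}\le2K_\tau$. Since $J_k/\tau$ is nonincreasing in $\tau$, Theorem \ref{thm:prob} at $\tau_j$ gives the claim. Otherwise $N<2K_\tau$ and $\widehat\Theta_j$ is the local estimator. Its squared error is at most $\kappa^2\|\Psi\|^2$, and \eqref{eq:hkz} applies.
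\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Rescale so that $\sigma^2/n=1$. Put $\Lambda=6/\varrho$ and $\pi_0=P\{|N(0,1)|>2\Lambda+1\}$. By Chebyshev's inequality, with probability at least $1-C_\varrho/N$ we have $\|\bar z\|^2\le6N$, and at least $\pi_0N/2$ devices have $|\bar z_u-\theta_u^*|>2\Lambda+1$. We work on this event.

Suppose that $\|\widehat\theta-\theta^*\|^2<\varrho N/2$, since otherwise we are done. Then fewer than $\varrho N/2$ devices have error above $1$, and they touch at most $\varrho dN/2$ edges. Every other false edge has $|(D\widehat\theta)_e|\ge2$. So the penalty is at least $\lambda\varrho dN/2$. The objective at $\theta=0$ is at most $3N$, whence $\lambda d\le\Lambda$.

Now move the single coordinate $\widehat\theta_u$ to $\bar z_u$, and put $t=|\widehat\theta_u-\bar z_u|$. Optimality gives $t^2/2\le\Lambda\max\{1,t\}$, so $t\le2\Lambda$. Thus at least $\pi_0N/2$ devices have error above $1$. The claim holds with $c_\varrho=\min\{\varrho,\pi_0\}/2$.
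\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Rescale so that $\sigma^2/n=1$. The divergence between two parameters is then half their squared distance. By \eqref{eq:fano}, $\Delta$ is a lower bound for any class that contains $M\ge2$ points with squared distances in $[c\Delta,\Delta]$, provided $\Delta\le\log M$.

In particular, $\rho^2$ is a lower bound for a $j$-dimensional ball of radius $\rho\le\sqrt j$. Indeed, by a volume argument the concentric ball of radius $\rho/3$ contains $2^j$ points with distances in $[\rho/6,2\rho/3]$, and $4\rho^2/9\le j\log2$.

(i) The class contains the ball $\{\Theta=\Pi_{2\tau_R}\Theta:\|\Theta\|^2\le R^2/(2\tau_R)\}$. Its dimension $pK_{2\tau_R}$ exceeds its squared radius, by the maximality of $\tau_R$.

(ii) Let $b=\lfloor s/(2d)\rfloor$, so that $s/(4d)\le b\le\sqrt N/2$. The class contains every matrix with at most $b$ nonzero rows. Fixing these rows gives the lower bound $bp$, which suffices if $N<256$. Otherwise, form $b$ disjoint groups of $g=\lfloor N/b\rfloor\ge\sqrt N$ devices, and select one device from each group. At most $2^bg^{b/2}$ selections differ from a given one in at most $b/2$ groups. A greedy choice thus yields at least $(\sqrt g/2)^b\ge N^{b/8}$ selections that pairwise differ in more than $b/2$ groups. Multiply their indicator vectors by $(\log N)^{1/2}/4$ and place them in the first column. This gives the lower bound $b\log N$.

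(iii) Split the devices into $N/2$ pairs and select one device from each pair. Every selection gives $K_0=2$ and $d_S(u)=N/2$ for all $u$. By Hoeffding's inequality and a greedy choice, at least $e^{N/16}$ selections pairwise differ in more than $N/8$ pairs. Their indicator vectors, multiplied by $1/4$, have squared distances in $[N/64,N/16]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Each member of $\mathcal C$ partitions $V$ into at most $K$ blocks of equal rows. Number the blocks in binary. Each binary digit defines a cut contained in the cut of the partition, hence an element of the set $\mathcal X$ of Lemma \ref{lem:count}. So at most $|\mathcal X|^{\lceil\log_2K\rceil}$ partitions arise.

Put $H=\widetilde\Theta-\Theta^*$. By optimality and Condition \ref{con:curv}, $\langle\Psi,H\rangle+\|H\|^2/(2\kappa)\le0$. The matrix $H$ lies in the span of $\Theta^*$ and the matrices that are constant on the blocks of $\widetilde\Theta$. This space has dimension at most $pK+1$, and if $\Pi$ projects onto it, then $\|H\|\le2\kappa\|\Pi\Psi\|$. By \eqref{eq:hkz} and a union bound over the partitions, with probability at least $1-\xi$,
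\[
\|H\|^2\le\frac{4\kappa^2\sigma^2}n\big\{2(pK+1)+3\lceil\log_2K\rceil\log|\mathcal X|+3\log(1/\xi)\big\}.
\]
Lemma \ref{lem:count} completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:vote}}
\begin{proof}[Proof of Theorem \ref{thm:vote}]
\emph{Sample size.} Every executed round has $\delta_t>\delta_*$, and $1-(1-\epsilon/2)^2\ge3\epsilon/4$. Summing a geometric series gives
\[
\sum_tb_t\le t_0+\frac{128\sigma^2\ell}{m\epsilon^2}\cdot\frac4{3\epsilon\delta_*^2}\le n .
\]

We show by induction that $\max_v\|x_v-\theta_v^*\|_\infty\le\delta_t$ after $t$ rounds. Condition on the past and assume this for $t$. Fix a device $u$ and a coordinate, which we suppress. Put $\delta=\delta_t$ and $a=\epsilon\delta/2$, so that $\delta_{t+1}=\delta-a$.

\emph{Noiseless votes.} Let $\bar g_v$ be $g_v$ with $y_v$ replaced by $\theta_v^*$. Then $|\bar g_v(z)|\le\delta+a$ for all $v$ and $z$. Let $z<\theta_u^*-(\delta-a)$, and let $v$ have $\theta_v^*=\theta_u^*$. Then $x_v\ge\theta_u^*-\delta>z-a$. So either $x_v>z+a$ and $\bar g_v(z)=\delta$, or $|x_v-z|\le a$ and $\bar g_v(z)=\theta_u^*-z$. In both cases $\bar g_v(z)>\delta-a$. By \eqref{eq:major},
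\begin{equation}\label{eq:margin}
\frac1{|\mathcal N_u|}\sum_{v\in\mathcal N_u}\bar g_v(z)>(1-\varrho)(\delta-a)-\varrho(\delta+a)=\frac{\epsilon\delta}2 .
\end{equation}
Symmetrically, this average is below $-\epsilon\delta/2$ for every $z>\theta_u^*+(\delta-a)$.

\emph{Bias and noise.} We have $g_v(z)-\bar g_v(z)=(y_v-\theta_v^*)\mathbf 1\{|x_v-z|\le a\}$. By Condition \ref{con:update}, the biases change the average in \eqref{eq:margin} by at most $\epsilon\delta/4$.

Order $\mathcal N_u$ by the values $x_v$, which are fixed by the conditioning. For every $z$, the set $\{v\in\mathcal N_u:|x_v-z|\le a\}$ is an interval in this order. So the sum of $y_v-\mathbb Ey_v$ over this set is a difference of two partial sums. By the maximal inequality for sums of independent sub-Gaussian variables, all partial sums are at most $|\mathcal N_u|\epsilon\delta/8$ in absolute value, except with probability at most
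\[
2\exp\Big(-\frac{b_t|\mathcal N_u|\epsilon^2\delta^2}{128\sigma^2}\Big)\le2e^{-\ell}=\frac\xi{t_0pN}.
\]
Outside this event, the noise changes the average by at most $\epsilon\delta/4$, uniformly in $z$.

\emph{Conclusion.} The sum of votes is therefore positive for all $z<\theta_u^*-\delta_{t+1}$ and negative for all $z>\theta_u^*+\delta_{t+1}$. Hence the new $x_u$ is within $\delta_{t+1}$ of $\theta_u^*$. A union bound over rounds, devices and coordinates completes the induction with probability at least $1-\xi$. At termination, $\delta_t^2\le\max\{\delta_*^2,e^{-\epsilon t_0}\delta_0^2\}$. Summing over the $p$ coordinates proves the theorem.
\end{proof}

\end{document}
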